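# The Price of Tradition: How Many Weisfeiler-Leman Features Does It Take to Traverse a Map?

Claude

*Autonomous unpublished manuscript*

## Abstract

Weisfeiler-Leman (WL) features distinguish the same planning tasks as graph neural networks (GNNs), and in practice they use far fewer parameters. We show that in the worst case the comparison of sizes is reversed, already on the Transport benchmark. Consider greedy best-first search with first-in first-out tie-breaking on tasks with at most $n$ objects and connected two-way roads. A GNN with a constant number of parameters, shared over $O(n)$ layers, makes this search polynomial. For a WL model to do so, $2^{(1/2+o(1))n^2}$ features are necessary and sufficient, when any number of iterations and any regression model are allowed. To first order in the exponent, this is the number of road maps. Below this threshold, extra features and iterations gain almost nothing. Every model with at most $2^{(1-\varepsilon)n^2/2}$ features expands $2^{\Omega(\sqrt n)}$ states on some task, while a linear model with two iterations and $O(n^5)$ features expands $2^{O(\sqrt n\log n)}$ states on every task. The search lower bound extends to set hashing and to higher order WL features. Independently of any search algorithm, approximating the optimal heuristic within a factor $o(n)$ requires $2^{\Omega(n^2)}$ standard WL features.

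## 1 Introduction

Classical machine learning has become a strong alternative to deep learning for learning planning heuristics. WL-GOOSE (Chen, Trevizan, and Thiébaux 2024) converts a state into its instance learning graph (ILG) and runs the WL algorithm on it. It counts the colours that were observed in training (Shervashidze et al. 2011) and passes the counts to a regression model. Its authors prove that these features distinguish the same pairs of tasks as GNNs on ILGs, and they report better coverage with far fewer parameters. They attribute its weaker results on domains with maps, such as Transport, to the limited number of iterations.

However, their equivalence theorem may choose a new set of colours for each pair of tasks, whereas a heuristic must use one set for all states. We ask how large that set has to be, and what more iterations can achieve when it is smaller. We answer both questions for Transport with at most $n$ objects and connected two-way roads. The search is greedy best-first search (GBFS) with first-in first-out (FIFO) tie-breaking.

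1. The smallest WL model that makes GBFS polynomial has $2^{n^2/2\pm O(n\log^2 n)}$ features. A GNN on the same graphs needs $O(1)$ parameters and $O(n)$ layers.
2. With at most $2^{(1-\varepsilon)n^2/2}$ features, no number of iterations and no regression model avoids $2^{\sqrt{\varepsilon n}/2}$ expansions for large $n$.
3. The exponent $\sqrt n$ is optimal up to a factor $O(\log n)$. A linear model with two iterations and $O(n^5)$ features attains it without looking at the roads, by rewarding trucks for meeting each other.

We also show that a model with at most $2^{n^2/20}$ features confuses a state of optimal cost 17 with one of optimal cost at least $n/4$. All results concern the worst case, and the upper bounds are explicit models rather than learned ones.

Earlier limits on WL features for planning are pairs of states that the WL algorithm cannot distinguish (Chen, Trevizan, and Thiébaux 2024; Horčík and Šír 2024; Drexler et al. 2024). Khandelwal and Sheth (2026) give such pairs, with optimal costs differing by one, for every WL dimension in a purpose-built domain. These pairs constrain the corresponding GNNs equally, and they bound neither model size nor search effort. Aamand et al. (2022) study the opposite direction to ours and simulate WL with small GNNs.

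The brittleness of exact colour matching is known for graph kernels (Yanardag and Vishwanathan 2015). Closest to our work, Chen (2025) observes that an unseen node degree cuts short the receptive field of WL features, and proposes set hashing to reduce this effect. Our lower bound builds on that observation and also covers set hashing. Our upper bound uses high-water marks (Wilt and Ruml 2014), the division of a GBFS run into benches (Heusner, Keller, and Helmert 2017) and exit distances (Hoffmann 2005).

## 2 Background and Notation

**Transport.** The objects are locations, trucks, packages and a chain of sizes $\sigma_0,\sigma_1,\dots$. The predicates are *road*, *at*, *in*, *capacity* and *capacity-predecessor*. The predicate *at* is shared by trucks and packages. At unit cost, a truck can drive along a road, drop a package, or pick one up if it has free capacity.

We write $\mathcal T_n$, with $n\ge4$, for the tasks with at most $n$ objects in which

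- the map is a connected simple graph, with *road* atoms in both directions;
- there is at least one truck, and all trucks start empty with positive capacity;
- the goal gives each package a destination, which may be its initial location.

A package is *loaded* if it is in a truck, *delivered* if it is on the ground at its destination, and *waiting* otherwise. Every action can be undone, so the reachable states form a connected undirected graph. Each state has at most $n^2$ neighbours.

**Search.** GBFS repeatedly selects an open state of least heuristic value, taking the oldest in case of ties. It stops if this state is a goal. Otherwise it expands the state and opens those successors that have not been generated before. All our bounds hold for every ordering of successors.

**WL features.** The ILG of a state has a node for each object and for each atom in the state or the goal. Objects have colour $\mathtt{ob}$. An atom is coloured by its predicate and its status: achieved goal ($\mathtt{ag}$), unachieved goal ($\mathtt{ug}$), or true but not a goal ($\mathtt{ap}$). It is joined to its $i$-th argument by an edge labelled $i$. From these colours $c^0$, the WL algorithm computes

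$$c^{j+1}(v)=\mathrm{hash}\bigl(c^j(v),\ \{\!\{(c^j(u),i)\mid u\text{ is joined to }v\text{ with label }i\}\!\}\bigr)$$

with an injective hash function. *Set hashing* replaces the multiset by a set. We use multisets unless stated otherwise.

A *WL model* with $M$ features is a set $\mathcal C$ of $M$ colours, from arbitrary iterations, together with an arbitrary function $f:\mathbb N^{\mathcal C}\to\mathbb R$. Its heuristic applies $f$ to the counts of the colours in $\mathcal C$. As in WL-GOOSE, all other colours are ignored. This definition covers every choice of training data, kernel, loss function and feature pruning. A model may depend on $n$.

## 3 WL Features for Transport

In this section we give our two constructions. The first is a piece of map that makes deep colours useless. The second is a heuristic built from shallow colours.

**Definition 3.1.** Let $H$ be a graph on $\{1,\dots,g\}$ with $g\ge2$, and let $r=\lceil\log_2(g+1)\rceil$. The *city* of $H$ consists of

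- *houses* $1,\dots,g$, with the edges of $H$ as roads;
- a *depot* $z$, adjacent to all houses;
- a path of *beacons* $b_0,\dots,b_r$, where $b_i$ holds $i+1$ delivered packages;
- for $1\le i\le r$, a road between $b_i$ and each house whose $i$-th binary digit is 1.

A state is an *$H$-state* if its map contains one or more disjoint copies of this city, each attached to the rest only at its depot, and its delivered packages are exactly those prescribed for the beacons.

A city has $g+O(\log^2 g)$ objects. Naming vertices by their adjacency to a few recognisable ones is a standard device (Babai, Erdős, and Selkow 1980). Put $\rho=7$ for multiset hashing and $\rho=2r+9$ for set hashing.

**Lemma 3.2** (A colour that sees past a depot determines the city). *Let $\mathcal C$ be a set of $M$ colours. All but at most $M$ graphs $H$ on $\{1,\dots,g\}$ have the following property. In every $H$-state, $c^j(v)\notin\mathcal C$ whenever $v$ is within ILG distance $j-\rho$ of a depot.*

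*Proof.* The colour of a location at iteration $j+2$ determines its earlier colours and the set of iteration-$j$ colours of its neighbours on the map.

At iteration 1, a colour shows whether its node is a beacon. With multisets it also shows which beacon. With sets, iteration 3 identifies $b_0$ as the beacon all of whose neighbours are beacons. Iteration $2i+3$ then identifies $b_i$ as the beacon adjacent to $b_{i-1}$ that is not among $b_0,\dots,b_{i-1}$. In both cases all beacons are identified at iteration $\rho-6$.

The houses are the other locations adjacent to beacons, so iteration $\rho-4$ identifies each house and its number. Iteration $\rho-2$ gives the neighbours of each house in $H$. It also identifies depots, as the remaining locations adjacent to houses. The colour of a depot at iteration $\rho$ therefore determines $H$.

Finally, $c^j(v)$ determines the set of iteration-$\rho$ colours within distance $j-\rho$ of $v$. If a depot lies within this distance, we can recognise its colour and read off $H$. This procedure uses only the colour $c^j(v)$. Hence each member of $\mathcal C$ violates the property for at most one $H$. ∎

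We call the graphs with this property *unknown* to $\mathcal C$.

**Definition 3.3.** For a state $s$ of a task in $\mathcal T_n$, let $t_\ell$ and $w_\ell$ be the numbers of trucks and waiting packages at location $\ell$. Let $\Psi(s)$ be twice the number of waiting packages plus the number of loaded ones. The *gathering heuristic* is

$$h^{\rm gat}(s)=2n^2\,\Psi(s)+\sum_\ell\binom{w_\ell}{2}-\sum_\ell\binom{t_\ell}{2}.$$

The last term rewards trucks for sharing a location. The middle term does not change when a truck drives. It is present because the iteration-1 colour of a location counts trucks and waiting packages together.

**Lemma 3.4** (Gathering is a small linear model). *On $\mathcal T_n$, $h^{\rm gat}$ is a linear function of the counts of $O(n^5)$ colours from iterations at most 2.*

*Proof.* Consider an atom $at(x,\ell)$ with status $\mathtt{ap}$, so that $x$ is a truck or a waiting package. Its colour at iteration 2 is equivalent to the pair $(c^1(x),c^1(\ell))$. The first entry shows whether $x$ is a truck and takes $O(n)$ values. The second takes $O(n^4)$ values. It records the degree of $\ell$, the numbers of achieved and unachieved goals at $\ell$, and $N=t_\ell+w_\ell$.

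Give this colour weight $-(N-1)/2$ if $x$ is a truck, and $4n^2+(N-1)/2$ if $x$ is a package. Give the initial colour of *in* atoms weight $2n^2$. The weights sum to $h^{\rm gat}$, because $(w-t)(w+t-1)/2=\binom w2-\binom t2$. ∎

## 4 Theoretical Results

In this section we compare the search effort attainable with GNNs and with WL models of different sizes. Table 1 summarises the results.

| Heuristic | Worst-case expansions on $\mathcal T_n$ | Result |
|---|---|---|
| Any WL model that does not depend on $n$ | $2^{\Theta(n\log n)}$ | Prop. 5.3 |
| Best WL model for a feature budget between $\Theta(n^5)$ and $2^{(1-\varepsilon)n^2/2}$ | $2^{\Omega(\sqrt n)}$ and $2^{O(\sqrt n\log n)}$ | Cor. 4.3, Thm. 4.7 |
| A WL model with $2^{n^2/2+O(n\log n)}$ features | $O(n^3)$ | Thm. 4.1 |
| A GNN with $O(1)$ parameters and $O(n)$ layers | $O(n^3)$ | Thm. 4.1 |

*Table 1: GBFS with FIFO tie-breaking on Transport.*

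We begin by checking that expressivity is no obstacle. The construction combines two familiar ideas: GNNs can compute distances (see Nerem et al. 2025), and distances yield descending heuristics for transportation domains (Francès et al. 2019).

**Theorem 4.1** (A small GNN or a very large WL model makes GBFS polynomial). *There is a GNN on ILGs, with $O(1)$ parameters and $2n+O(1)$ layers sharing their weights, with which GBFS expands $O(n^3)$ states on every task in $\mathcal T_n$. The same heuristic is computed by a WL model with $2^{n^2/2+O(n\log n)}$ features, under either kind of hashing.*

*Proof.* The *targets* of an empty truck are the locations of waiting packages. The targets of any other truck are the destinations of loaded packages.

With max aggregation for each edge label and ReLU updates, a constant number of layers flags the two kinds of target. Both flags then spread across one road every two layers, and pass from locations to the trucks on them. Each truck $t$ keeps a counter $\delta(t)$ of the layers before the flag of its own kind arrives. After $L=2n+O(1)$ layers we have $0\le\delta(t)\le L$. If $t$ has a target, $\delta(t)$ is twice the distance to the nearest one, plus a constant that depends only on whether $t$ is empty. Sum pooling and a small ReLU network output

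$$h(s)=(nL+1)\bigl(\Psi(s)+2\max(0,\#\text{loaded}-1)\bigr)+\sum_t\delta(t).$$

Every non-goal state with at most one loaded package has a successor of smaller value. If a package is loaded, its truck can approach the destination or deliver it. Otherwise any truck can approach a waiting package or load it. Loading a second package increases $h$. By induction, GBFS follows a path of strictly decreasing values on which at most one package is loaded. The values are non-negative integers and start at $O(n^3)$.

By induction on $j$, the embedding of a node after $j$ layers is a function of its colour $c^j$, even under set hashing. So $h$ is a function of the counts of all iteration-$L$ colours that occur in $\mathcal T_n$. Up to renaming there are at most $2^{\binom n2}n^{O(n)}$ ILGs, each with $O(n^2)$ nodes. ∎

Our next theorem shows that this WL model cannot be made much smaller. The idea is to spread trucks along a long road, and to let one package for each location on the road wait at a depot. The goal atoms bring the whole road close to the depot in the ILG, but give the trucks no shortcut. A single unknown city then makes every deep colour unseen.

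**Theorem 4.2** (Each feature saves at most one task from a large plateau). *For all $g\ge2$ and $k\ge1$ there is a family of $2^{\binom g2}$ Transport tasks, each with $g+4k^2+O((k+\log g)\log g)$ objects, with the following property. For every WL model with $M$ features, under either kind of hashing, GBFS expands at least $3^{k-1}$ states on all but at most $M$ of these tasks.*

*Proof.* Put $R=2r+19$, $S=2k+2R+3$ and $K=(k+1)S$. For each graph $H$, take its city and attach a road $z,\ell_1,\dots,\ell_K$ to the depot. For $1\le i\le K$, a package $p_i$ waits at $z$ and has destination $\ell_i$. There are two sizes and $k$ trucks of capacity $\sigma_1$, and truck $i$ starts at $\ell_{iS}$. This gives the stated number of objects.

Let $P$ be the set of states in which no package has moved and each truck $i$ is at $\ell_{iS+x_i}$ with $|x_i|\le k$. Suppose that $H$ is unknown to the model. We show that the heuristic is constant on $P$.

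*[Deep colours.]* In a state of $P$, each $\ell_i$ is within ILG distance 4 of $z$ by way of $p_i$. Hence trucks are within distance 6 and sizes within distance 10. The nodes of the city are within distance 8. So all nodes are within distance 10 of $z$. By Lemma 3.2, no colour that occurs in $P$ at iteration $\rho+10$ or later is in $\mathcal C$. Note that $\rho+10\le R$.

*[Shallow colours.]* It suffices to compare states $s,s'\in P$ that differ by one truck driving from $\ell_a$ to $\ell_{a+1}$. Call $z$ and $\sigma_1$ *hubs*. Form the *reduced graph* of a state by deleting the edges at hubs. Each hub receives its own label, and each former neighbour records the hub and the label of the deleted edge.

Let *cell* $i$ consist of $\ell_i$, the package $p_i$ with its two atoms, and the road atoms between $\ell_i$ and $\ell_{i+1}$. If a truck is at $\ell_i$, the cell also contains the truck with its *at* and *capacity* atoms. Away from the ends of the road, the ball of radius $R$ around a node of cell $i$ in the reduced graph lies in cells $i-R,\dots,i+R$. By the choice of $S$, cells $a-2R,\dots,a+2R+1$ contain no other truck and no end of the road.

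Define a bijection $\beta$ from the nodes of $s$ to those of $s'$. It maps cell $i$ to cell $i+1$ when $|i-a|\le R$, maps cell $a+R+1$ to cell $a-R$, and fixes all other nodes. Then $v$ and $\beta(v)$ always have isomorphic rooted balls of radius $R$ in the reduced graphs.

We prove two statements about the full ILGs by induction on $j\le R$.

- (a) Non-hub nodes whose reduced balls of radius $j$ are isomorphic have the same colour $c^j$.
- (b) Each hub has the same colour $c^j$ in $s$ and in $s'$.

Both are clear for $j=0$. An isomorphism of balls of radius $j+1$ matches the centres and their non-hub neighbours to nodes with isomorphic balls of radius $j$. It also preserves the recorded edges to hubs. So (a) and (b) for $j$ give (a) for $j+1$. The hubs are not adjacent, and $\beta$ matches the neighbours of each hub while preserving edge labels. This gives (b) for $j+1$.

Thus $\beta$ preserves colours up to iteration $R$, and $s$ and $s'$ have the same features.

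*[Search.]* All states within distance $k$ of the initial state lie in $P$, and none is a goal. As long as only such states have been generated, GBFS is breadth-first search. It therefore expands every state within distance $k-1$. These include the $3^{k-1}$ states with $x\in\{-1,0,1\}^{k-1}\times\{0\}$. ∎

A uniformly random task of the family is hard with probability at least $1-M2^{-\binom g2}$. This holds even if the model was trained on independent tasks from the same distribution.

**Corollary 4.3** (The threshold for polynomial search is $2^{(1/2+o(1))n^2}$ features). *Fix $0<\varepsilon<1$ and $c>0$, and let $n$ be sufficiently large. Under either kind of hashing:*

1. *With any WL model that has at most $2^{(1-\varepsilon)n^2/2}$ features, GBFS expands at least $2^{\sqrt{\varepsilon n}/2}$ states on some task in $\mathcal T_n$.*
2. *Any WL model with which GBFS expands at most $n^c$ states on every task in $\mathcal T_n$ has at least $2^{n^2/2-O(n\log^2n)}$ features.*

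*Proof.* For the first claim, take $g=\lceil(1-\varepsilon/2)n\rceil+1$ and $k=\lfloor\sqrt{\varepsilon n}/3\rfloor$. Then $\binom g2>(1-\varepsilon)n^2/2$, and the tasks have at most $(1-\varepsilon/2+4\varepsilon/9)n+o(n)\le n$ objects. Since $\log_23>3/2$, we have $3^{k-1}\ge2^{\sqrt{\varepsilon n}/2}$ for large $n$.

For the second claim, take $k=\lceil c\log_3n\rceil+2$. This leaves room for $g=n-O(\log^2n)$ and forces $M\ge2^{\binom g2}$. ∎

One might expect the true cost below the threshold to be $2^{\Omega(n)}$, since there can be $\Omega(n)$ trucks with no sense of direction. We now show that it is not. When many trucks are scattered, two of them are close, so search quickly finds a way to join them. Once joined, they are costly to separate.

Until the end of Theorem 4.7, fix a task in $\mathcal T_n$ and write $h=h^{\rm gat}$. A *group* is the non-empty set of trucks at a location, and a *single* is a group of size 1. A location without trucks is *unoccupied*. Two groups *touch* if their locations are adjacent. Let $m(s)$ be the smallest size of a group in $s$, and put

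$$U(s)=h(s)+m(s)-1.$$

We use two facts about actions.

- **(A1)** Driving a truck from a group of size $a$ to a location with $b$ trucks changes $h$ by $a-1-b$. In particular, if two groups touch, then moving a truck from the smaller to the larger lowers $h$. For equal sizes, either direction does.
- **(A2)** Every pick-up and drop changes $\Psi$ by $\pm1$. If $\Psi(s')<\Psi(s)$, then $U(s')<h(s)$, because $h$ and $U$ both differ from $2n^2\Psi$ by less than $n^2$.

The *high-water mark* $\mathrm{hw}(s)$ is the minimum, over all paths from $s$ to a goal, of the largest value of $h$ on the path.

**Lemma 4.4** (Separating one truck at a time suffices). *Every state satisfies $\mathrm{hw}(s)\le U(s)$.*

*Proof.* We use induction on $h(s)$. The claim is clear for goals, so let $s$ be a non-goal state.

If there are at least two groups, drive a truck from a smallest group along a shortest path to the nearest other group, of size $a\ge m(s)$. The intermediate states have value $U(s)$. The final state $s'$ has $h(s')=U(s)-a<h(s)$ and $m(s')\le a+1$, so $U(s')\le U(s)$.

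If there is one group, drive a loaded truck along a shortest path to a destination of its load and deliver. If no truck is loaded, drive one to a waiting package and load it. The intermediate states have value $U(s)$, and by (A2) the final state has $h(s')\le U(s')<h(s)$.

In both cases, apply the induction hypothesis to $s'$. ∎

Fix an integer $\tau$, and let $\Gamma$ be the graph induced by the states with $h\le\tau$. An *exit* is a state of $\Gamma$ that is a goal or has $\mathrm{hw}<\tau$. By Lemma 4.4, every state with $U<\tau$ is an exit. A *pit* is a state with $h<\tau$ that is not an exit. A state of $\Gamma$ is *far* if no exit is within distance $2\sqrt n$ of it in $\Gamma$.

**Lemma 4.5** (No two pits are adjacent). *Every edge of $\Gamma$ leaving a pit $s$ drives a truck from a smallest group to an unoccupied location, and leads to a state with $h=\tau$. If such an edge exists, then $U(s)=\tau$.*

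*Proof.* Consider the component of $s$ among the states with $h<\tau$. It contains no exit, since otherwise $\mathrm{hw}(s)<\tau$. Let $s^*$ minimise $h$ on this component. Then $U(s^*)\ge\tau$.

By minimality, no groups touch in $s^*$ and no action lowers $\Psi$. An action that raises $\Psi$ leads to a value above $U(s^*)$ by (A2). Every drive goes to an unoccupied location. By (A1) it leads to a value of at least $U(s^*)$, with equality only if it leaves a smallest group. Hence the component is $\{s^*\}$, so $s=s^*$, and the claims follow. ∎

**Lemma 4.6** (Regions far from all exits are small). *Every connected component of the graph induced by the far states has at most $n^{\sqrt n+3}$ states.*

*Proof.* We first establish three properties.

*(F1) Edges between far states are drives.* If an edge of $\Gamma$ changes $\Psi$, its end with smaller $\Psi$ is an exit by (A2).

*(F2) If two groups of a far state touch, then one is a single and both are smaller than all other groups.* Let their sizes be $a\ge b$. Moving a truck from the second to the first gives a state $y$ with $h(y)<\tau$. It is not an exit, so it is a pit. Lemma 4.5, applied to the reverse move, gives $b=1$ and $m(y)=a+1$.

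*(F3) A far state has at most $\sqrt n$ singles. A far pit with $U=\tau$ has at most $\sqrt n$ smallest groups.* A closed walk around a spanning tree of the map has length less than $2n$. So among more than $\sqrt n$ groups, two are within distance $2\sqrt n$. Drive a truck from one towards the other until it first joins a group, of size $a$.

If the groups are singles, then $h$ stays constant until it drops in the last step. There were at least three singles, so one remains and the final state has $U=h<\tau$. If the groups are the smallest groups of a pit with $U=\tau$, they have size $m\ge2$ and the intermediate states have value $\tau$. The final state has $U\le(\tau-a)+(m-2)<\tau$. In both cases we reach an exit within $2\sqrt n$ steps, a contradiction.

Now let $Q$ be a component of far states.

*[$Q$ contains no pit.]* All its states have value $\tau$. By (F1) and (A1), each edge moves a truck from a group of some size $a$ to a location with $a-1$ trucks. If $a=1$, a single moves to an unoccupied location. If $a\ge2$, then (F2) shows that $a=2$ and that all groups other than the two involved have size at least 3.

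Both kinds of edge preserve the multiset of group sizes and leave groups of size at least 3 untouched. If the second kind occurs in $Q$, only three trucks ever move, so $|Q|\le n^3$. Otherwise only the singles move, and $|Q|\le n^{\sqrt n}$ by (F3).

*[$Q$ contains a pit $s$.]* If $U(s)>\tau$, then $Q=\{s\}$ by Lemma 4.5. Otherwise $U(s)=\tau$. Call the smallest groups of $s$ *teams*. They have size $m\ge2$, and by (F3) there are at most $\sqrt n$ of them.

We claim that in every state of $Q$ the larger groups of $s$ keep their members and locations, and that one of the following holds:

- (i) each team forms a group;
- (ii) one team forms two groups, of sizes $m-1$ and $1$, and each other team forms a group.

The state $s$ has form (i). Any state of $Q$ of form (i) has value $h(s)$ and is a pit. By Lemma 4.5, its edges lead to form (ii).

A state of form (ii) has value $\tau$. By (A1), a drive to an unoccupied location stays in $\Gamma$ only if a single moves, and this preserves form (ii). By (F2), a drive to an occupied location goes between the two parts of the split team. Moving the single restores form (i). Moving a truck from the other part changes $h$ by $m-3$, so it requires $m\le3$. It gives form (i) if $m=2$ and form (ii) if $m=3$. This proves the claim.

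A state of $Q$ is thus determined by a location for each team and, in form (ii), by the separated truck and its location. Hence $|Q|\le n^{\sqrt n}(1+n^2)\le n^{\sqrt n+3}$. ∎

**Theorem 4.7** (Two iterations are nearly optimal below the threshold). *There is a linear WL model with two iterations and $O(n^5)$ features with which GBFS expands $2^{O(\sqrt n\log n)}$ states on every task in $\mathcal T_n$.*

*Proof.* We use the model of Lemma 3.4. At any time, let $\tau$ be the least high-water mark of a generated state. A *phase* is a maximal sequence of expansions that start with the same $\tau$. Since $\tau$ never increases and $h$ takes $O(n^3)$ values, there are $O(n^3)$ phases. Fix one, with its value $\tau$ and graph $\Gamma$.

*[Start of the phase.]* Unless this is the first phase, it follows the expansion of a state $u$ that generated a state $s_1$ with $\mathrm{hw}(s_1)=\tau$. We have $\tau<\mathrm{hw}(u)\le\max(h(u),\tau)$, so $h(u)>\tau$. As $u$ was selected, no state of $\Gamma$ was open at that time. The phase therefore starts with at most $n^2$ open states in $\Gamma$. This also holds for the first phase, where $s_1$ is the initial state.

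There is a path in $\Gamma$ from $s_1$ to a goal, and its first unexpanded state is always open. So the phase expands only states of $\Gamma$.

*[First stage.]* This stage lasts while all generated states of $\Gamma$ are far. Each state it expands lies in the far component of one of the at most $n^2$ starting states. By Lemma 4.6, the stage makes at most $n^{\sqrt n+5}$ expansions. It leaves $n^{O(\sqrt n)}$ open states in $\Gamma$.

*[Second stage.]* Divide the rest of the phase into *rounds*. A round starts with the set $O$ of open states in $\Gamma$. It ends when all of them have been expanded, or when the phase ends.

By FIFO tie-breaking, a state of value $\tau$ generated during a round is not expanded in that round. A newly generated state of smaller value either ends the phase or is a pit. By Lemma 4.5, the parent of such a pit has value $\tau$, and so belongs to $O$. The round therefore makes at most $(1+n^2)|O|$ expansions. It leaves at most $n^2(1+n^2)|O|$ open states in $\Gamma$.

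Let $e$ be the least distance in $\Gamma$ from a generated state to an exit. At the start of the stage, $e\le2\sqrt n$. If $e\ge1$ at the start of a round, a state attaining $e$ cannot have been expanded, so it is in $O$. Hence each complete round lowers $e$. Once $e=0$, either the phase has ended, or a goal in $\Gamma$ is open and is selected by the end of the next round.

There are thus at most $2\sqrt n+1$ rounds, and the phase makes $n^{O(\sqrt n)}$ expansions. ∎

Our final theorem does not involve search. Corollary 4.5 of Chen, Trevizan, and Thiébaux (2024) shows that WL features cannot represent the optimal heuristic $h^*$ in some domain. On Transport, models of moderate size cannot even approximate it when one truck has one package left to deliver.

**Theorem 4.8** (Approximating $h^*$ takes $2^{\Omega(n^2)}$ features). *Let $n$ be sufficiently large, and consider a WL model with at most $2^{n^2/20}$ features. Some task in $\mathcal T_n$ with one truck has reachable states $s,s'$, each with one undelivered package, that have the same features and satisfy $h^*(s)=17$ and $h^*(s')\ge n/4$. Under set hashing the same holds with $h^*(s)=O(\log n)$.*

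*Proof.* Let $g=\lfloor n/3\rfloor$. Since $\binom g2>n^2/20$, some $H$ is unknown to the model. Take two copies of its city and join their depots $z,z'$ by a road of length $\lceil n/4\rceil$. At each depot attach two paths: a *short arm* of $\rho$ locations and a *long arm* of $\rho+1$ locations. The map has a mirror symmetry that exchanges the depots.

One package waits at the penultimate location of the long arm of $z$, and its destination is the last location of that arm. The truck has capacity 1. It stands at the end of the short arm of $z$ in $s$, and at the end of the short arm of $z'$ in $s'$. There are fewer than $n$ objects, and

$$h^*(s)=2\rho+3,\qquad h^*(s')=2\rho+3+\lceil n/4\rceil.$$

The *truck nodes* are the truck, the sizes and the atoms that mention them. The *package nodes* are the waiting package and its two atoms. All of these are at ILG distance more than $2\rho$ from both depots. Let $A$ consist of the truck nodes and the locations and road atoms of the short arms. Let $\beta$ map the nodes of $s$ to those of $s'$, acting as the mirror on $A$ and as the identity elsewhere. It preserves the distance $d(v)$ to the nearer depot.

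If $j\ge d(v)+\rho$, then by Lemma 3.2 neither $c^j(v)$ nor $c^j(\beta(v))$ is in $\mathcal C$. So suppose that $j<d(v)+\rho$, and note that every path entering or leaving $A$ passes through a depot.

- If $v\notin A$, the balls of radius $j$ around $v$ contain no truck node in either state, so they are identical.
- If $v\in A$, the balls of radius $j$ around $v$ and $\beta(v)$ contain no package node, so the mirror is an isomorphism between them.

In both cases $c^j(v)=c^j(\beta(v))$. Hence the features agree. ∎

It follows that $h^*\le h\le\alpha h^*$ forces $\alpha\ge n/68$ under multiset hashing. On states with one undelivered package, the constant heuristic $2n$ already achieves $\alpha=2n$.

## 5 Discussion

### Do higher order WL features help?

WL-GOOSE was also evaluated with 2-LWL features, and Chen (2025) adds individualised WL (iWL). We use the definitions in Algorithms 3 and 4 of the latter paper.

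The iWL algorithm runs WL once for each node, with that node marked, and pools the colours. The 2-LWL algorithm colours unordered pairs $\{u,v\}$, initially by their node colours and edge label. It refines a pair by the multiset of $\{c^j\{w,u\},c^j\{w,v\}\}$ over all other nodes $w$ adjacent to $u$ or $v$. Folklore $d$-WL colours $d$-tuples $\bar v$, initially by their isomorphism type. It refines a tuple by the multiset of $(c^j(\bar v[w/1]),\dots,c^j(\bar v[w/d]))$ over all nodes $w$, where $\bar v[w/i]$ replaces entry $i$ by $w$.

**Corollary 5.1** (The search lower bound holds for higher order features). *Theorem 4.2 and Corollary 4.3 hold for models whose features are colours of iWL, of 2-LWL, or of folklore $d$-WL for any fixed $d\ge2$, with multiset hashing.*

*Proof.* We adapt the two steps about colours in the proof of Theorem 4.2.

*[Deep colours.]* In a state of $P$, every WL colour from iteration 17 onwards determines $H$. It suffices to show that each higher order colour at iteration $j+1$ determines the WL colour $c^j$ of some node. For iWL, forget the mark. For $d$-WL, induction shows that the colour of a tuple determines the WL colour of its first entry at the same iteration.

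For 2-LWL, we show by induction that the colour $c^j\{p,o\}$ of an edge, between an atom $p$ and an object $o$, determines $c^j(p)$, $c^j(o)$ and the edge label. In the update of this pair, an entry containing the colour of two atoms comes from another neighbour $w$ of $o$. Its second member is the colour of the edge $\{w,o\}$. Likewise, entries containing the colour of two objects give the other edges at $p$. Together with the previous colour of $\{p,o\}$, these determine the WL updates of $p$ and $o$. Since the ILG is connected, the update of any pair contains the colour of some edge.

So for all but $M$ graphs $H$, no colour that occurs in $P$ at iteration 18 or later is in $\mathcal C$.

*[Shallow colours.]* We use Hanf locality for counting logic (Nurmonen 1996; Hella, Libkin, and Nurmonen 1999). For each $q$ there is a radius $R_q$ with the following property. If a bijection between two finite structures preserves the isomorphism types of rooted balls of radius $R_q$, then the structures satisfy the same first-order sentences with counting quantifiers of quantifier rank at most $q$.

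Each iteration costs one counting quantifier. The number of tuples with a given colour from an iteration below 18 is therefore expressed by a sentence of constant rank $q$. The ILG is definable in its reduced graph without quantifiers. Running the construction with $R=\max(2r+19,R_q)$ makes all these counts constant on $P$. ∎

### What if static atoms are dropped?

The definition of the ILG includes *road* atoms, but the original implementation omits static atoms (Chen 2025). In that setting our upper bound is tight up to a constant in the exponent.

**Proposition 5.2** (Without static atoms the optimum is $2^{\Theta(\sqrt n\log n)}$). *Suppose that the road and capacity-predecessor atoms are removed from ILGs. Then Theorem 4.7 still holds. With any heuristic that depends only on the isomorphism type of the ILG, GBFS expands $2^{\Omega(\sqrt n\log n)}$ states on some task in $\mathcal T_n$.*

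*Proof.* The weights in Lemma 3.4 do not depend on static atoms.

For the lower bound, take a road $\ell_0,\dots,\ell_{k(k+2)}$ with one package to be carried from $\ell_0$ to $\ell_1$. For $1\le i\le k$, place a truck at $\ell_{i(k+2)}$ and attach $k$ leaves to that location. Within $k$ steps, no truck reaches another truck or $\ell_1$. All states within distance $k$ therefore have isomorphic ILGs. GBFS expands all states within distance $k-1$, and there are at least $k^{k-1}$ of them. The task has $O(k^2)$ objects. ∎

### Can one model serve all sizes?

The colour set of the gathering heuristic grows with $n$. Some dependence on $n$ is necessary.

**Proposition 5.3** (A fixed model has the same order of exponent as blind search). *For every fixed WL model with multiset hashing, the worst-case number of GBFS expansions on $\mathcal T_n$ is $2^{\Theta(n\log n)}$.*

*Proof.* A task has at most $n^n$ states. For the lower bound, let $\Delta\ge1$ exceed the size of every multiset nested in a colour of $\mathcal C$. Take a clique of $\lfloor n/4\rfloor$ locations with one truck on each. Follow it by a chain of $k=\lfloor n/(4\Delta+4)\rfloor$ cliques of size $\Delta+1$, with consecutive cliques joined by a road. Place one waiting package in the last clique.

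For large $n$, every location has degree at least $\Delta$. So $c^j(v)$ can be in $\mathcal C$ only if $v$ is at distance at least $j$ from all locations. By induction on $j$, such a colour does not depend on where the trucks are. The heuristic is therefore constant within distance $k$ of the initial state. GBFS expands all states within distance $k-1$, and there are at least $(\lfloor n/4\rfloor-1)^{k-1}$ of them. ∎

### How much depends on tie-breaking?

The search lower bounds use only that a plateau is explored in order of depth. They also hold for GBFS that breaks ties by smaller path cost, and for A\* and weighted A\* with any tie-breaking. We do not claim them for last-in first-out, random or novelty-based tie-breaking. Some restriction is needed, since a constant heuristic solves every task quickly if ties are broken by an oracle. Theorem 4.7 also relies on FIFO order. Theorems 4.1 and 4.8 do not depend on tie-breaking.

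## 6 Conclusion

WL features and GNNs distinguish the same planning tasks, but the models they need can differ enormously in size. On Transport with FIFO tie-breaking, a constant number of GNN parameters makes GBFS polynomial, while a WL model needs $2^{(1/2+o(1))n^2}$ features. For every budget between $\Theta(n^5)$ and $2^{(1-\varepsilon)n^2/2}$ features, the best worst-case search effort is $2^{n^{1/2+o(1)}}$, and two iterations with a linear model attain it.

Our hard tasks are constructed, so they do not by themselves explain coverage on competition instances. Two questions remain open. One is the factor $\log n$ between the exponents of Corollary 4.3 and Theorem 4.7. The other is whether features that ignore part of a neighbourhood can avoid the lower bound while remaining as cheap to learn as WL features.
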